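\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\Per}{\mathcal P}
\newcommand{\Dir}{\mathcal D}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\nabla}
\newcommand{\dd}{\partial}
\newcommand{\amin}{\underline\alpha}
\newcommand{\amax}{\overline\alpha}
\DeclareMathOperator{\dive}{div}

\title{Infiltration and Ahlfors-regularity of the single chambers in a multiphase optimal design problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider partitions of a domain $\Omega\subset\R^n$ into chambers of given volume which minimize the area of the interfaces plus a Dirichlet energy whose coefficient depends on the chamber. Esposito, Lamberti and Pisante proved that the union of the interfaces is Ahlfors-regular, and asked for an infiltration lemma giving the same property for a single chamber. We prove such a lemma. In every dimension and for arbitrary coefficients, each chamber whose coefficient is not the smallest has locally Ahlfors-regular boundary and locally finitely many components. If the smallest coefficient is attained once, the remaining chamber is Ahlfors-regular too, always in the plane and under an explicit condition in higher dimension. With no restriction on the coefficients, we also prove that the interfaces are smooth outside a closed set of dimension less than $n-1$.
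\end{abstract}

\section{Introduction}

In the theory of partitions of least perimeter, the passage from two chambers to many rests on an infiltration lemma: a chamber which fills a very small fraction of a ball does not enter the concentric ball of half the radius. Results of this kind are known for clusters \cite[Lemma 30.2]{Ma}, for immiscible fluids \cite{Leo,W} and in image segmentation \cite{TC}. They give density estimates for each chamber and, near a flat point, they reduce the problem to the study of one set.

When the chambers are filled with conducting materials, a bulk term is added to the perimeter. For two materials the energy is
\begin{equation*}
\int_\Omega\big(\alpha_1\mathbf 1_E+\alpha_2\mathbf 1_{\Omega\setminus E}\big)|\D u|^2\,dx+P(E;\Omega).
\end{equation*}
Its study goes back to Ambrosio and Buttazzo \cite{ABu} and to Lin \cite{Lin}, who proved partial regularity of the interface. The volume constraint was treated in \cite{EF}, and the singular set was shown to have dimension less than $n-1$ in \cite{DF,FJ}. Larsen \cite{Lar} studied the components of planar minimizers. Lamberti and Lemenant \cite{LL} proved uniform rectifiability and, in the plane, full regularity when the ratio of the coefficients is at most $4$. In all these works the difficulty is that the natural bound for the bulk energy in a ball of radius $r$ is $Cr^{n-1}$, which is the size of the perimeter itself.

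We are concerned with $N$ materials. Let $n,N\ge2$. An $N$-partition of an open set $A\subset\R^n$ is a family $\E=\{\E(i)\}_{i=1}^N$ of sets of locally finite perimeter in $A$, possibly empty, which are disjoint and cover $A$ up to null sets. Given positive coefficients $\alpha=(\alpha_1,\dots,\alpha_N)$, we put $\sigma_\E=\sum_i\alpha_i\mathbf 1_{\E(i)}$ and
\begin{equation*}
\Per(\E;A)=\frac12\sum_{i=1}^NP(\E(i);A),\qquad
\F(\E,u;A)=\int_A\sigma_\E|\D u|^2\,dx+\Per(\E;A).
\end{equation*}
Let $\Omega$ be bounded, open and connected, let $u_0\in H^1(\Omega)$, and let $d_1,\dots,d_N>0$ have sum $|\Omega|$. The problem is
\begin{equation}\label{Pc}
\min\big\{\F(\E,v;\Omega)\,:\,|\E(i)|=d_i\text{ for all }i,\ v\in u_0+H^1_0(\Omega)\big\}.\tag{$P_c$}
\end{equation}

As usual, $\dd E$ is the set of points $x$ such that $0<|E\cap B_r(x)|<|B_r|$ for all $r>0$. We write $\Gamma=A\cap\bigcup_i\dd\E(i)$. For minimizers $\Gamma$ turns out to be Lebesgue negligible, and we then identify $\E(i)$ with the open set of points having a neighborhood almost everywhere contained in it. Finally, for $J\subset\{1,\dots,N\}$ we set $\E(J)=\bigcup_{j\in J}\E(j)$, and
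\begin{equation*}
\amin=\min_i\alpha_i,\qquad \amax=\max_i\alpha_i,\qquad I_0=\{i:\alpha_i=\amin\},\qquad L_n=\frac{4(n-1)}{2n-3}.
\end{equation*}
Note that $L_2=4$, $L_3=8/3$, and $L_n>2$ for every $n$.

Esposito, Lamberti and Pisante \cite[Theorem 1.1]{ELP} proved that, for a minimizer of \eqref{Pc}, the set $\Gamma$ is locally $(n-1)$-Ahlfors-regular. To our knowledge this is the only regularity result available for $N\ge3$. In the conclusion of their paper they leave open the Ahlfors-regularity of a single chamber, the infiltration lemma, and the regularity of the interfaces. The next three theorems address these questions in turn.

\begin{Thm}\label{Main}
There exists $C=C(n,N,\alpha)$ with the following property. Let $(\E,u)$ be a minimizer of \eqref{Pc} and let $U\Subset\Omega$ be open. Let $i$ be an index satisfying one of the conditions
\begin{itemize}
\item[\emph{(A)}] $\alpha_i>\amin$;
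\item[\emph{(B)}] $\max_{j\ne i}\alpha_j<L_n\min_{j\ne i}\alpha_j$;
\item[\emph{(C)}] $n=2$ and $I_0=\{i\}$.
\end{itemize}
Then there is $r_0>0$ such that, for every $x\in\dd\E(i)\cap U$ and $r\le r_0$,
\begin{equation}\label{Ahl}
C^{-1}r^{n-1}\le\Hn(\dd\E(i)\cap B_r(x))\le Cr^{n-1},
\end{equation}
and both $B_r(x)\cap\E(i)$ and $B_r(x)\setminus\E(i)$ contain a ball of radius $r/C$. In case \emph{(A)} only finitely many connected components of $\E(i)$ meet $U$, and $\E(i)$ has finitely many components in all if $\Omega$ is Lipschitz.

With no condition on $\alpha$, the bounds \eqref{Ahl} hold with $\Gamma$ in place of $\dd\E(i)$ for every $x\in\Gamma\cap U$, and $B_r(x)$ contains two balls of radius $r/C$ lying in different chambers.
\end{Thm}

The last assertion contains the theorem of \cite{ELP}, with a constant independent of the minimizer. Suppose that the smallest coefficient is attained once, as is implicitly assumed in the proof of \cite[Theorem 3.2]{ELP}. Then Theorem \ref{Main} covers all the chambers in the plane, and all but at most one in any dimension. The two-ball property is a local form of the standard criterion for uniform rectifiability \cite{DJ}.

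\begin{Thm}[Infiltration]\label{Inf}
There exists $\e=\e(n,N,\alpha)>0$ with the following property. Let $(\E,u)$ and $U$ be as above, and let $J\ne\emptyset$ be a set of indices satisfying one of the conditions
\begin{itemize}
\item[\emph{(a)}] $I_0\subset J$;
\item[\emph{(b)}] $\max_{j\in J}\alpha_j<L_n\min_{j\in J}\alpha_j$;
\item[\emph{(c)}] $n=2$ and $I_0\cap J=\emptyset$.
\end{itemize}
Then there is $r_0>0$ such that, for every $x\in U$ and $r\le r_0$,
\begin{equation}\label{infil}
|B_r(x)\setminus\E(J)|\le\e r^n\quad\Longrightarrow\quad|B_{r/2}(x)\setminus\E(J)|=0.
\end{equation}
In particular, if $n=2$ and $I_0$ has one element, \eqref{infil} holds for every $J$.
\end{Thm}

We call a point of $\Gamma$ \emph{regular} if it has a neighborhood occupied by exactly two chambers, separated by a $C^{1,\theta}$ hypersurface for some $\theta>0$. The other points of $\Gamma$ form the relatively closed singular set $\Sigma$.

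\begin{Thm}[Regularity of the interfaces]\label{Reg}
Let $(\E,u)$ be a minimizer of \eqref{Pc}, with arbitrary $\alpha$. Then $\Gamma\setminus\Sigma$ is a $C^\infty$ hypersurface and $\dim_{\mathcal H}\Sigma\le n-1-\delta$, where $\delta=\delta(n,\amax/\amin)>0$. In particular $\Hn(\Omega\cap\dd\E(i)\setminus\dd^*\E(i))=0$ for every $i$. If $\amax<L_n\amin$, then $\dim_{\mathcal H}\Sigma\le n-2$.
\end{Thm}

Let us describe the proofs. After removing the constraint in Section 2, we prove case (a) of Theorem \ref{Inf} in Section 3. The classical argument gives a small chamber to one of its neighbors, which here may cost a multiple of its Dirichlet energy. We first give it to the least conductive material, which need not be present nearby. This bounds that Dirichlet energy by the area of a spherical section of the chamber, and no decay estimate is needed. In Section 4 we prove decay of the Dirichlet energy under a smallness assumption, and deduce partial regularity. In Section 5 we remove the smallness assumption, by a monotonicity formula in case (b) and by convexity and unique continuation in case (c).

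\section{From the volume constraint to $\Lambda$-minimizers}

Unless otherwise stated, constants depend only on $n$, $N$ and $\alpha$. We write $\omega_n=|B_1|$, $\Gamma^*=A\cap\bigcup_i\dd^*\E(i)$ and $\E\Delta\G=\bigcup_i(\E(i)\setminus\G(i))$. By \cite[Theorem 4.17]{AFP}, $\Hn$-a.e.\ point of $A$ either has density one for some chamber or belongs to exactly two reduced boundaries. In particular $\Per(\E;\cdot)$ is the restriction of $\Hn$ to $\Gamma^*$.

\begin{Def}[$\Lambda$-minimizers]
Let $\E$ be an $N$-partition of $A$, $u\in H^1_{loc}(A)$ and $\Lambda\ge0$. We say that $(\E,u)$ is a $\Lambda$-minimizer in $A$ if
\begin{equation*}
\F(\E,u;A')\le\F(\G,v;A')+\Lambda|\E\Delta\G|
\end{equation*}
whenever $A'\Subset A$ is open and $(\G,v)$ agrees with $(\E,u)$ outside a compact subset of $A'$.
\end{Def}

It is essential that $\G$ may use all $N$ chambers, including those which are empty in $\E$. Taking $\G=\E$ we see that
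\begin{equation}\label{PDE}
\dive(\sigma_\E\D u)=0.
\end{equation}
The next statement is a local form of \cite[Theorem 2.1]{ELP}. We prove it by Almgren's volume-fixing variations, see \cite[Chapter 29]{Ma}.

\begin{Thm}\label{Pen}
If $(\E,u)$ minimizes \eqref{Pc} and $x\in\Omega$, then $(\E,u)$ is a $\Lambda$-minimizer in some ball centered at $x$, for some $\Lambda>0$.
\end{Thm}

\begin{proof}
Here constants may depend on $(\E,u)$ and $x$. Let $V=\{a\in\R^N:\sum_ia_i=0\}$. The linear map $X\mapsto\big(\int_{\E(i)}\dive X\,dx\big)_i$ sends $C_c^\infty(\Omega\setminus\{x\};\R^n)$ onto $V$. Indeed, if $c\in V$ is orthogonal to its image, then $\sum_ic_i\mathbf 1_{\E(i)}$ is constant in the connected set $\Omega\setminus\{x\}$. Since all $d_i$ are positive, this forces $c=0$.

Choose $X_1,\dots,X_{N-1}$ which are mapped to a basis of $V$, and set $\Phi_t=\mathrm{id}+\sum_kt_kX_k$. By the inverse function theorem, for every small $a\in V$ there is $t$ with $|t|\le C|a|$ and $|\Phi_t(\E(i))|=d_i+a_i$ for all $i$. The diffeomorphism $\Phi_t$ changes the energy of $(\E,u)$ by at most $C|t|$.

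Let now $v\in u_0+H_0^1(\Omega)$, let $(\G,v)$ agree with $(\E,u)$ near the supports of the $X_k$, and let $|\E\Delta\G|$ be small. With $a_i=d_i-|\G(i)|$, the pair $(\Phi_t(\G),v\circ\Phi_t^{-1})$ is admissible in \eqref{Pc}. Hence
\begin{equation}\label{glob}
\F(\E,u;\Omega)\le\F(\G,v;\Omega)+\Lambda|\E\Delta\G|.
\end{equation}
This applies to all modifications inside a small ball centered at $x$.
\end{proof}

The following bound corresponds to \cite[Theorem 3.2]{ELP}. We need it with a uniform constant.

\begin{Thm}[Energy upper bound]\label{Up}
There exists $M=M(n,\alpha)\ge(n+1)\omega_n$ with the following property. If $(\E,u)$ minimizes \eqref{Pc} and $U\Subset\Omega$, there are $\Lambda,r_0>0$ such that, for all $x\in U$ and $r\le r_0$,
\begin{equation}\label{good}
\begin{gathered}
(\E,u)\text{ is a $\Lambda$-minimizer in }B_r(x),\qquad\Lambda r\le1,\\
\F(\E,u;B_\rho(y))\le M\rho^{n-1}\quad\text{for all }B_\rho(y)\subset B_r(x).
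\end{gathered}
\end{equation}
\end{Thm}

\begin{proof}
By Theorem \ref{Pen} and the compactness of $\overline U$, there are $\Lambda$ and $r_1\le1/\Lambda$ such that $(\E,u)$ is a $\Lambda$-minimizer in $B_{3r_1}(x)\subset\Omega$ for all $x\in U$. Let $y\in B_{r_1}(x)$ and $\rho\le r_1$. We give $B_\rho(y)$ to a chamber with index in $I_0$, and replace $u$ in this ball by the harmonic function $w$ with the same trace. Since $\int|\D u|^2-\int|\D w|^2=\int|\D(u-w)|^2$, we get
\begin{equation}\label{comp}
\Per(\E;B_\rho(y))+\amin\int_{B_\rho(y)}|\D(u-w)|^2\,dx\le(n+1)\omega_n\rho^{n-1}.
\end{equation}
Moreover $\int_{B_{\rho/2}(y)}|\D w|^2\le2^{-n}\int_{B_\rho(y)}|\D u|^2$. Thus $g(\rho)=\rho^{\frac{1-n}2}\|\D u\|_{L^2(B_\rho(y))}$ satisfies $g(\rho/2)\le2^{-1/2}g(\rho)+C(n,\alpha)$. By iteration,
\begin{equation*}
g(\rho)\le C(n,\alpha)\Big(1+\rho^{1/2}r_1^{-n/2}\|\D u\|_{L^2(\Omega)}\Big),
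\end{equation*}
and it is enough to choose $r_0$ small.
\end{proof}

We fix $M$ and say that a ball $B_r(x)$ is \emph{good} for a pair $(\E,u)$ if \eqref{good} holds. Balls contained in a good ball are good. The rescaled pair $\big((\E-x)/r,\ r^{-1/2}u(x+r\,\cdot)\big)$ is a $\Lambda r$-minimizer for which $B_1$ is good. This rescaling preserves the quantity
\begin{equation*}
\Dir(x,r)=r^{1-n}\int_{B_r(x)}\sigma_\E|\D u|^2\,dy.
\end{equation*}
An \emph{entire minimizer} is a $0$-minimizer in $\R^n$ for which all balls are good. A \emph{minimal partition} is a partition $\E$ such that $(\E,0)$ is a $0$-minimizer. By \eqref{comp}, all balls in the domain of a minimal partition are good.

\begin{Lem}[Compactness]\label{Cpt}
Let $B=B_R$.
\begin{itemize}
\item[\emph{(i)}] Let $\E_h\to\E$ in $L^1(B)$, $v_h\rightharpoonup v$ in $H^1(B)$ and $\dive(\sigma_{\E_h}\D v_h)=0$. Then $\dive(\sigma_\E\D v)=0$ and $v_h\to v$ strongly in $H^1_{loc}(B)$.
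\item[\emph{(ii)}] Let $(\E_h,u_h)$ be $\Lambda_h$-minimizers for which $B$ is good, with $\Lambda_h\to\Lambda$. Up to a subsequence and to additive constants, $\E_h\to\E$ in $L^1(B)$, $u_h\to u$ in $H^1_{loc}(B)$, and $\Per(\E_h;\cdot)\to\Per(\E;\cdot)$ weakly$^*$ in $B$. The limit is a $\Lambda$-minimizer for which $B$ is good.
\end{itemize}
\end{Lem}

\begin{proof}
(i) The equation passes to the limit. Testing with $\zeta^2(v_h-v)$, where $\zeta\in C_c^\infty(B)$, we find
\begin{equation*}
\int\zeta^2\sigma_{\E_h}|\D(v_h-v)|^2=-\int\zeta^2\sigma_{\E_h}\D v\cdot\D(v_h-v)-2\int\zeta(v_h-v)\sigma_{\E_h}\D v_h\cdot\D\zeta\longrightarrow0.
\end{equation*}

(ii) The convergence of $\E_h$ and $u_h$ follows from \eqref{good} and (i), and we may assume $\sum_h|\E_h\Delta\E|<\infty$. Then, for a.e.\ $\rho<R$, none of the perimeter measures charges $\dd B_\rho$, and the traces of $\E_h$ and $\E$ on $\dd B_\rho$ differ on a set of area $o(1)$. Let $(\G,v)$ agree with $(\E,u)$ outside a compact subset of such a ball $B_\rho$. We compare $(\E_h,u_h)$ with the pair equal to $(\G,u_h+v-u)$ in $B_\rho$ and to $(\E_h,u_h)$ outside, and obtain
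\begin{equation*}
\limsup_{h\to\infty}\F(\E_h,u_h;B_\rho)\le\F(\G,v;B_\rho)+\Lambda|\E\Delta\G|.
\end{equation*}
Lower semicontinuity gives \eqref{good} for the limit. The choice $(\G,v)=(\E,u)$ gives the convergence of the perimeter measures.
\end{proof}

In particular, the rescalings with $r\to0$ at a point of a good ball (blow-ups) subconverge to entire minimizers. So do the rescalings with $r\to\infty$ of an entire minimizer (blow-downs).

\section{Elimination of small chambers}

We say that $F\subset\E(i)$ is a \emph{portion} of $\E(i)$ in an open set $B$ if $F$ has finite perimeter in $B$ and $\Hn(B\cap\dd^*F\setminus\dd^*\E(i))=0$. The chamber itself is a portion. We shall see later that so are its connected components.

\begin{Lem}\label{Key}
There exists $\e_0\in(0,1)$ with the following property. Let $B_r(x)$ be a good ball and let $F$ be a portion of $\E(i)$ in it, with $|F\cap B_r(x)|\le\e_0r^n$. Assume one of the conditions
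\begin{itemize}
\item[\emph{(i)}] $i\notin I_0$;
\item[\emph{(ii)}] $\Dir(y,\rho)\le\e_0$ for all $B_\rho(y)\subset B_r(x)$.
\end{itemize}
Then $|F\cap B_{r/2}(x)|=0$.
\end{Lem}

\begin{proof}
We may assume $B_r(x)=B_1$ and $\Lambda\le1$. Set
\begin{equation*}
m(\rho)=|F\cap B_\rho|,\qquad e(\rho)=\int_{F\cap B_\rho}|\D u|^2\,dx.
\end{equation*}
For a.e.\ $\rho\in(0,3/4)$ we have $\Hn(\Gamma^*\cap\dd B_\rho)=0$, the points of $\dd B_\rho$ where $F$ has density one have area $m'(\rho)$, and $P(F\cap B_\rho)=P(F;B_\rho)+m'(\rho)$. We only consider such radii.

\textbf{Step 1.} \emph{The competitors.} Fix $j\ne i$ and move $F\cap B_\rho$ from $\E(i)$ to $\E(j)$, leaving $u$ unchanged. At $\Hn$-a.e.\ point of $\dd^*F\cap B_\rho$, the chamber $\E(i)$ has the same normal as $F$ and meets exactly one other chamber $\E(k)$. The interface between $i$ and $k$ becomes an interface between $j$ and $k$ if $k\neq j$, and disappears if $k=j$. No interface is created elsewhere in $B_\rho$, and the one created on $\dd B_\rho$ has area $m'(\rho)$. Therefore
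\begin{equation}\label{transfer}
\Hn(\dd^*F\cap\dd^*\E(j)\cap B_\rho)+(\alpha_i-\alpha_j)e(\rho)\le m'(\rho)+m(\rho),\qquad\forall j\ne i.
\end{equation}
Summing over $j\ne i$, we get
\begin{equation}\label{sum}
P(F\cap B_\rho)\le N\big(m'(\rho)+m(\rho)\big)+N\amax\,e(\rho).
\end{equation}

\textbf{Step 2.} \emph{The bulk term.} In case (i) we use \eqref{transfer} once more, with $j\in I_0$. Both terms on its left-hand side are nonnegative, so
\begin{equation*}
e(\rho)\le\frac{m'(\rho)+m(\rho)}{\alpha_i-\amin}.
\end{equation*}
In case (ii) we use the following inequality of Meyers and Ziemer \cite{MZ}. If $g\ge0$ satisfies $\int_{B_s(y)}g\le Ks^{n-1}$ for all balls of $\R^n$, then $\int_Gg\le C(n)KP(G)$ for every bounded set $G$ of finite perimeter. The function $g=|\D u|^2\mathbf 1_{B_{3/4}}$ satisfies the assumption with $K=8^{n-1}\e_0/\amin$. Indeed, a ball of radius at most $1/8$ meeting $B_{3/4}$ lies in $B_1$, while for larger balls we use $\Dir(0,1)\le\e_0$. Hence $e(\rho)\le C\e_0P(F\cap B_\rho)$, and for small $\e_0$ the last term of \eqref{sum} is absorbed on the left.

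\textbf{Step 3.} \emph{The differential inequality.} In both cases the isoperimetric inequality yields
\begin{equation*}
n\omega_n^{1/n}m^{\frac{n-1}n}\le P(F\cap B_\rho)\le C(m'+m).
\end{equation*}
Since $m\le\e_0^{1/n}m^{\frac{n-1}n}$, for small $\e_0$ we have $(m^{1/n})'\ge c>0$ a.e.\ in $(0,3/4)\cap\{m>0\}$, with $c$ independent of $\e_0$. If $m(1/2)>0$, then $m(3/4)\ge(c/4)^n$. This is impossible when $\e_0<(c/4)^n$.
\end{proof}

\section{Decay of the Dirichlet energy}

A partition of $\R^n$ is \emph{flat} if two of its chambers are $H$ and $\R^n\setminus H$, where $H$ is a half-space or is empty. We shall use two classical facts.

\begin{itemize}
\item[(F1)] For a minimal partition, $\Gamma^*$ with multiplicity one is a stationary varifold. By the monotonicity formula, all blow-ups are minimal partitions into cones. In the plane such a partition is flat or consists of three sectors of angle $2\pi/3$, because two rays forming a smaller angle can be shortened by Steiner's construction. See \cite[Chapters 28 and 30]{Ma}.
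\item[(F2)] Let $\beta\in(0,1)$, $K>0$, and suppose that $P(E;B_\rho(y))\le P(G;B_\rho(y))+K\rho^{n-1+\beta}$ whenever $E\Delta G\Subset B_\rho(y)\subset B_1$. If $|(E\Delta H)\cap B_1|\le\e(n,\beta,K)$ for some $H$ as above, then $\dd E\cap B_{1/2}$ is empty or is a $C^{1,\beta/2}$ hypersurface. This is Tamanini's regularity theorem \cite{T}, together with its statement that regular points are stable under convergence.
\end{itemize}

For a measurable weight $\sigma:\dd B_1\to[\amin,\amax]$, let $\lambda(\sigma)$ be the largest constant such that
\begin{equation}\label{Poinc}
\lambda(\sigma)\min_{c\in\R}\int_{\dd B_1}\sigma(g-c)^2\,d\Hn\le\int_{\dd B_1}\sigma|\D_\tau g|^2\,d\Hn,\qquad\forall g\in H^1(\dd B_1).
\end{equation}
The use of this inequality to obtain decay goes back to \cite{PS}. The critical value for us is $(2n-3)/4$, which is the value of $\gamma(\gamma+n-2)$ at $\gamma=1/2$.

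\begin{Lem}\label{Gap}
The following estimates hold.
\begin{itemize}
\item[\emph{(i)}] If $\sup\sigma\le L\inf\sigma$, then $\lambda(\sigma)\ge(n-1)/L$.
\item[\emph{(ii)}] If $\sigma$ is constant on each of two complementary hemispheres, then $\lambda(\sigma)\ge n-1$.
\item[\emph{(iii)}] If $n=2$ and $\sigma$ is constant on each of three disjoint arcs of length $2\pi/3$, then $\lambda(\sigma)\ge9/16$.
\end{itemize}
\end{Lem}

\begin{proof}
Assertion (i) follows from $\lambda(1)=n-1$.

For (ii), let $a$ and $b$ be the values of $\sigma$ on the upper and lower hemispheres, let $\int\sigma g=0$, and let $g^*$ be the reflection of $g$ across the equator. On the upper hemisphere set $p=(ag+bg^*)/(a+b)$ and $q=g-g^*$. Then
\begin{equation*}
ag^2+b(g^*)^2=(a+b)p^2+\frac{ab}{a+b}q^2,
\end{equation*}
and the same identity holds for the gradients. The even extension of $p$ and the odd extension of $q$ belong to $H^1(\dd B_1)$ and have mean zero. We conclude by applying the unweighted inequality to them.

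For (iii), let $g$ be an eigenfunction with eigenvalue $\lambda(\sigma)=\gamma^2>0$ and let $k=\sigma g'$. The functions $g$ and $k$ are continuous and solve $g'=k/\sigma$, $k'=-\gamma^2\sigma g$, so they have no common zero. Since $\int\sigma g=\int k/\sigma=0$, each of them has at least two zeros. Two of these four points lie in the same closed arc. On that arc $g$ is a nonzero multiple of $\sin(\gamma\theta+\theta_0)$, so the zeros of $gk$ are at least $\pi/(2\gamma)$ apart. Hence $\pi/(2\gamma)\le2\pi/3$.
\end{proof}

In the rest of this section $\psi$ denotes any one of the finitely many quantities
\begin{equation*}
\psi_0(x,r)=\inf_{\G\text{ flat}}r^{-n}|(\E\Delta\G)\cap B_r(x)|,\qquad\psi_J(x,r)=r^{-n}|B_r(x)\setminus\E(J)|,
\end{equation*}
where $J$ satisfies condition (b) or (c) of Theorem \ref{Inf}. They are scale invariant and continuous under $L^1$ convergence of partitions. Moreover $\psi(y,r/2)\le2^n\psi(x,r)$ for $y\in B_{r/2}(x)$.

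\begin{Lem}\label{Lin}
There exist $\e_1,\beta\in(0,1)$ with the following property. Let $\E$ be a minimal partition in $B_1$ with $\psi(0,1)\le\e_1$, and let $v\in H^1(B_1)$ solve $\dive(\sigma_\E\D v)=0$. Then, as $\rho\to0$,
\begin{equation*}
\psi(0,\rho)\to0,\qquad\int_{B_\rho}\sigma_\E|\D v|^2\,dx=o(\rho^{n-1+\beta}).
\end{equation*}
\end{Lem}

\begin{proof}
We take $2\e_1\le\e_0$ and apply Lemma \ref{Key}(ii) to $(\E,0)$. If $\psi=\psi_J$, only the chambers with index in $J$ are present in $B_{1/2}$, so $\psi(0,\rho)=0$ for $\rho\le1/2$. If $\psi=\psi_0$, at most two chambers are present in $B_{1/2}$. For small $\e_1$, (F2) then shows that $0\notin\Sigma$. Hence $\psi_0(0,\rho)\to0$ and the blow-ups at $0$ are flat.

In every case, (F1) and Lemma \ref{Gap} give $\gamma_0=\gamma_0(n,\alpha)\in(1/2,3/4]$ such that each blow-up $\mathcal C$ of $\E$ at $0$ is conical and satisfies $\lambda(\sigma_{\mathcal C})\ge\gamma_0(\gamma_0+n-2)$. Under condition (b) we use here that $(n-1)/L_n=(2n-3)/4$.

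Let $w\in H^1(B_1)$ solve $\dive(\sigma_{\mathcal C}\D w)=0$. We expand its trace in an orthonormal basis of eigenfunctions $g_k$ of the weighted problem on the sphere, with eigenvalues $\gamma_k(\gamma_k+n-2)$. This gives $w=c_0+\sum_{k\ge1}c_k|x|^{\gamma_k}g_k(x/|x|)$, with $\gamma_k\ge\gamma_0$. Therefore
\begin{equation}\label{cone}
\int_{B_{1/2}}\sigma_{\mathcal C}|\D w|^2\,dx=\sum_{k\ge1}\gamma_kc_k^2\,2^{-(n-2+2\gamma_k)}\le2^{-(n-2+2\gamma_0)}\int_{B_1}\sigma_{\mathcal C}|\D w|^2\,dx.
\end{equation}

Set $D(\rho)=\int_{B_\rho}\sigma_\E|\D v|^2$, which we may assume positive for all $\rho$. Given $\rho_h\to0$, we normalize $v(\rho_h\,\cdot)$ to have mean zero and energy one in $B_1$. By Lemma \ref{Cpt}, a subsequence converges in $H^1_{loc}(B_1)$ to a solution $w$ for some blow-up $\mathcal C$, with energy at most one. By \eqref{cone},
\begin{equation*}
\limsup_{\rho\to0}\frac{D(\rho/2)}{D(\rho)}\le2^{-(n-2+2\gamma_0)}.
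\end{equation*}
Thus $D(\rho)=o(\rho^s)$ for every $s<n-2+2\gamma_0$, and we may take $\beta=\gamma_0-1/2$.
\end{proof}

\begin{Prop}\label{Decay}
There exists $\e_2>0$ such that, if $B_r(x)$ is good and
\begin{equation*}
\psi(x,r)+\Dir(x,r)+\Lambda r\le\e_2,
\end{equation*}
then
\begin{equation}\label{dec}
\Dir(y,\rho)\le\e_0(\rho/r)^\beta\qquad\text{for all }B_\rho(y)\subset B_{r/2}(x).
\end{equation}
Moreover, $|B_{r/4}(x)\setminus\E(J)|=0$ if $\psi=\psi_J$, and $\Sigma\cap B_{r/8}(x)=\emptyset$ if $\psi=\psi_0$.
\end{Prop}

\begin{proof}
\textbf{Step 1.} \emph{One step of decay.} We claim that there is an integer $k\ge2$ with the following property. If $B_s(y)$ is good and
\begin{equation}\label{hyp}
\psi(y,s)\le\e_1,\qquad\Dir(y,s)+\Lambda s\le1/k,
\end{equation}
then there is $\tau\in[1/k,1/2]$ such that
\begin{equation}\label{step}
\psi(y,\tau s)\le\e_1,\qquad\Dir(y,\tau s)\le\tau^\beta\Dir(y,s).
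\end{equation}
Otherwise, after rescaling, for each $k$ there is a counterexample $(\E_k,u_k)$ in $B_1$, where $u_k$ has mean zero. Let $v_k=u_k/\Dir_k(0,1)^{1/2}$, or $v_k=0$ if the denominator vanishes. By Lemma \ref{Cpt}, along a subsequence $\E_k$ converges to a minimal partition $\E$ with $\psi(0,1)\le\e_1$, and $v_k$ converges in $H^1_{loc}(B_1)$ to a solution $v\in H^1(B_1)$ of $\dive(\sigma_\E\D v)=0$. By Lemma \ref{Lin} there is $\tau\in(0,1/2]$ such that the limit satisfies
\begin{equation*}
\psi(0,\tau)<\e_1,\qquad\int_{B_\tau}\sigma_\E|\D v|^2\,dx<\tau^{n-1+\beta}.
\end{equation*}
For large $k$ we have $\tau\ge1/k$ and $(\E_k,u_k)$ satisfies \eqref{step}, which is a contradiction.

\textbf{Step 2.} \emph{Iteration.} We may assume $B_r(x)=B_1$. If $\e_2$ is small, \eqref{hyp} holds for every $y\in B_{1/2}$ with $s=s_0=1/2$. Since \eqref{step} reproduces \eqref{hyp} at the radius $\tau s$, we obtain radii $s_l$ with
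\begin{equation*}
s_l/k\le s_{l+1}\le s_l/2,\qquad\Dir(y,s_l)\le(2s_l)^\beta\Dir(y,1/2).
\end{equation*}
For $s_{l+1}\le\rho\le s_l$ we have $\Dir(y,\rho)\le k^{n-1}\Dir(y,s_l)\le C\e_2\rho^\beta$. This proves \eqref{dec} for small $\e_2$.

\textbf{Step 3.} \emph{Consequences.} By \eqref{dec}, Lemma \ref{Key}(ii) applies in $B_{1/2}$. If $2^{n+1}\e_2\le\e_0$, every chamber of measure at most $2\e_2$ in $B_1$ is absent from $B_{1/4}$. This settles the case $\psi=\psi_J$. If $\psi=\psi_0$, the ball $B_{1/4}$ is filled by two chambers $\E(i)$ and $\E(j)$, and $|(\E(i)\Delta H)\cap B_1|\le2\e_2$ with $H$ as in the definition of a flat partition. Exchanging mass between these two chambers and using \eqref{dec}, we get
\begin{equation*}
P(\E(i);B_\rho(y))\le P(G;B_\rho(y))+\big(\amax/\amin+\omega_n\big)\rho^{n-1+\beta}
\end{equation*}
whenever $G\Delta\E(i)\Subset B_\rho(y)\subset B_{1/4}$. We conclude by (F2), rescaled to $B_{1/4}$.
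\end{proof}

We now estimate the singular set, following the scheme introduced in \cite{AFH} for the Mumford--Shah functional and used in \cite{FJ} for two phases. Let
\begin{equation*}
Z=\Big\{x:\limsup_{r\to0}\Dir(x,r)>0\Big\}.
\end{equation*}

\begin{Prop}\label{Dim}
There exists $p=p(n,\amax/\amin)\in(1,2)$ such that, in every good ball,
\begin{equation*}
\mathcal H^{n-p}(Z)=0,\qquad\dim_{\mathcal H}(\Sigma\setminus Z)\le n-2.
\end{equation*}
In particular $\Hn(\Sigma)=0$, and $P(\E(i);\cdot)$ is the restriction of $\Hn$ to $\dd\E(i)$ for every $i$.
\end{Prop}

\begin{proof}
By \eqref{PDE} and the higher integrability theorem for equations with bounded measurable coefficients, $|\D u|^{2p}\in L^1_{loc}$ for some $p$ as in the statement; compare \cite[Lemma 2.2]{FJ}. H\"older's inequality gives
\begin{equation*}
\Dir(x,r)^p\le Cr^{p-n}\int_{B_r(x)}|\D u|^{2p}\,dy.
\end{equation*}
The right-hand side tends to zero for $\mathcal H^{n-p}$-a.e.\ $x$, as it does for any locally integrable function. Hence $\mathcal H^{n-p}(Z)=0$.

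Next, the singular set of a minimal partition has dimension at most $n-2$. Indeed, by Almgren's stratification theorem (see \cite{W2}), at every point of $\Gamma$ outside a set of dimension at most $n-2$, some tangent cone of the stationary varifold in (F1) is supported on a hyperplane. By Lemma \ref{Cpt}(ii) a corresponding blow-up of the partition is flat, and the point is regular by Proposition \ref{Decay}.

Finally, suppose that $\mathcal H^s(\Sigma\setminus Z)>0$ for some $s>n-2$. The Hausdorff content $\mathcal H^s_\infty$ of a set has positive upper density at $\mathcal H^s$-a.e.\ point of the set. So there are $x\in\Sigma\setminus Z$, $c>0$ and $r_h\to0$ such that $\Sigma_h=(\Sigma-x)/r_h$ satisfies $\mathcal H^s_\infty(\Sigma_h\cap\overline B_1)\ge c$. As $x\notin Z$, the rescaled pairs subconverge to a minimal partition of $\R^n$ and a constant function. Let $\Sigma_\infty$ be the singular set of the limit. If $y\notin\Sigma_\infty$, the limit satisfies $\psi_0(y,\rho)<\e_2$ for some $\rho$, and Proposition \ref{Decay} gives $\Sigma_h\cap B_{\rho/8}(y)=\emptyset$ for large $h$. Thus every open set containing $\Sigma_\infty\cap\overline B_1$ eventually contains $\Sigma_h\cap\overline B_1$. It follows that $\mathcal H^s_\infty(\Sigma_\infty)\ge c$, which contradicts the previous paragraph.

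The last assertion holds because $\dd\E(i)\setminus\Sigma\subset\dd^*\E(i)$.
\end{proof}

This justifies the choice of open representatives made in the introduction. Let $F$ be a connected component of $\E(i)$. Inside a good ball, its topological boundary is contained in $\dd\E(i)$, and so it has finite $\Hn$ measure. Hence $F$ has finite perimeter there \cite[Proposition 3.62]{AFP}, and it is a portion of $\E(i)$ by Proposition \ref{Dim}. Lemma \ref{Key}(i) then gives
\begin{equation}\label{components}
|F\cap B_r(x)|>\e_0r^n\qquad\text{if }i\notin I_0,\ B_r(x)\text{ is good and }F\cap B_{r/2}(x)\ne\emptyset.
\end{equation}

\section{Density estimates}

It remains to show that, under condition (b) or (c), the smallness of $\Dir$ required in Proposition \ref{Decay} is reached at some scale. For (b) we combine the Dirichlet energy and the perimeter into a monotone quantity, in the spirit of the formulas of Bonnet \cite{B} and David--L\'eger \cite{DL} for the Mumford--Shah functional. When $n=2$ the threshold $4$ is the one found in \cite{LL}. For (c) we use the tendency of the less conductive phase to be convex, which is familiar from the planar two-phase problem, see \cite{Lar}.

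\begin{Prop}\label{NoConc}
Let $J$ satisfy \emph{(b)} or \emph{(c)}, and let $B$ be a good ball with $|B\setminus\E(J)|=0$. Then $\liminf_{r\to0}\Dir(x,r)=0$ for every $x\in B$.
\end{Prop}

\begin{proof}
If the statement fails at $x$, a blow-up gives an entire minimizer, still denoted by $(\E,u)$, such that
\begin{equation}\label{contra}
|\R^n\setminus\E(J)|=0,\qquad\Dir(0,r)\ge\eta>0\quad\forall r>0.
\end{equation}
We write $\sigma=\sigma_\E$. Every entire minimizer is stationary under inner variations, that is,
\begin{equation}\label{stat}
\int\sigma\big(|\D u|^2\dive X-2\langle\D u,\D X\,\D u\rangle\big)\,dx+\int_{\Gamma^*}\dive_\tau X\,d\Hn=0
\end{equation}
for all $X\in C^\infty_c(\R^n;\R^n)$.

\medskip
\textbf{Case (b).} Set $D(r)=\int_{B_r}\sigma|\D u|^2\,dx$, $S(r)=\Per(\E;B_r)$ and
\begin{equation*}
R(r)=r\int_{\dd B_r}\sigma(\dd_ru)^2\,d\Hn,\qquad T(r)=r\int_{\dd B_r}\sigma|\D_\tau u|^2\,d\Hn,
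\end{equation*}
so that $rD'=R+T$ for a.e.\ $r$. We take $X=\varphi(|x|)x$ in \eqref{stat}, with $\varphi$ nonincreasing. Then $\dive_\tau X\ge(n-1)\varphi+|x|\varphi'$. Letting $\varphi$ tend to $\mathbf 1_{[0,r)}$, we obtain for a.e.\ $r$
\begin{equation}\label{Poh}
rS'-(n-1)S\ge(n-2)D+R-T.
\end{equation}
By \eqref{PDE}, $D(r)=\int_{\dd B_r}\sigma(u-c)\dd_ru\,d\Hn$ for a.e.\ $r$ and every constant $c$. The Cauchy--Schwarz inequality and Lemma \ref{Gap}(i) give
\begin{equation}\label{CS}
\lambda D^2\le RT,\qquad\text{where }\lambda=(n-1)\frac{\min_{j\in J}\alpha_j}{\max_{j\in J}\alpha_j}>\frac{2n-3}4.
\end{equation}
Consider
\begin{equation*}
\Psi(r)=r^{1-n}\big[(n-1)D(r)+(n-2)S(r)\big].
\end{equation*}
By \eqref{Poh} and \eqref{CS}, for a.e.\ $r$,
\begin{align*}
r^n\Psi'&\ge(n-1)\big[R+T-(n-1)D\big]+(n-2)\big[(n-2)D+R-T\big]\\
&=(2n-3)R+T-(2n-3)D\\
&\ge\Big[2\sqrt{(2n-3)\lambda}-(2n-3)\Big]D=:\kappa D,
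\end{align*}
and $\kappa>0$. Since $D$ is absolutely continuous and $S$ is nondecreasing, the singular part of the derivative of $\Psi$ is nonnegative. As $0\le\Psi\le nM$, we conclude that
\begin{equation*}
\kappa\int_0^\infty\Dir(0,r)\,\frac{dr}r\le nM,
\end{equation*}
which contradicts \eqref{contra}.

\medskip
\textbf{Case (c).} Let $a$ be the smallest coefficient of a nonempty chamber of $\E$. By \eqref{contra} and (c), we have $a>\amin$.

\textbf{Step 1.} \emph{If $\alpha_i=a$, the components of $\E(i)$ are convex.} Let $Q$ be an open triangle with two of its closed sides contained in the open set $\E(i)$. We claim that $Q\subset\E(i)$. Choose coordinates such that the third side lies on $\ell=\{x_2=0\}$ and $Q\subset H=\{x_2>0\}$. Let $G=Q\setminus\E(i)$, and give the whole of $Q$ to $\E(i)$, keeping $u$ fixed. The bulk energy does not increase, because $\sigma\ge a$. The interfaces inside $Q$ disappear, and their length is at least $P(\E(i);Q)=P(G;H)$. Up to a null set, new interfaces can appear only on $\dd^*G\cap\ell$. By minimality, $P(G;H)\le P(G;\ell)$. On the other hand, the divergence theorem gives
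\begin{equation*}
P(G;\ell)=\int_{\dd^*G\cap H}\nu_G\cdot e_2\,d\mathcal H^1,
\end{equation*}
where $\nu_G$ is the outer normal. Hence $\nu_G=e_2$ a.e.\ on $\dd^*G\cap H$, and so $|G|=\int_{\dd^*G}x_1\,\nu_G\cdot e_1\,d\mathcal H^1=0$. This proves the claim.

It follows that, if two segments $[y,z]$ and $[z,y']$ lie in $\E(i)$, so does $[y,y']$. This is clear if they are collinear. Otherwise we prolong them slightly beyond $y$ and $y'$ and apply the claim to the triangle they span. Any two points of a component are joined by a polygonal path in it, so convexity follows by induction on the number of segments.

\textbf{Step 2.} \emph{Blow-down.} Let $F$ be a component of a chamber with coefficient $a$. Since $a>\amin$, \eqref{components} gives $|F\cap B_r|>\e_0r^2$ for all large $r$. Hence there are at most $\pi/\e_0$ such components. If $y\in F$, the convex sets $(\overline F-y)/r$ decrease, as $r\to\infty$, to a closed convex cone of positive area, and $F/r$ converges to this cone in $L^1_{loc}$.

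Let $(\E_\infty,u_\infty)$ be a blow-down of $(\E,u)$. It is an entire minimizer, and $u_\infty$ is not constant by \eqref{contra}. We have just seen that $V=\{\sigma_{\E_\infty}=a\}$ is, up to a null set, a nonempty finite union of closed sectors with vertex at the origin.

\textbf{Step 3.} \emph{The contradiction.} If $V=\R^2$, then $u_\infty$ is harmonic and $\int_{B_r}|\D u_\infty|^2\le Cr$ for all $r$. So $u_\infty$ is constant, which is impossible.

Otherwise $\dd V$ contains a half-line. By Proposition \ref{Dim}, this half-line contains a regular point of $\E_\infty$ other than the origin. A small disc centered there is therefore divided by a diameter into two chambers, with coefficients $a$ and $b>a$. The function $u_\infty$ is smooth up to the diameter from both sides, since the even and odd extensions used in the proof of Lemma \ref{Gap}(ii), applied to $u_\infty$, are harmonic. Its tangential derivative $\dd_\tau u_\infty$ and its flux $f=\sigma_{\E_\infty}\dd_\nu u_\infty$ have the same values on the two sides.

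We use \eqref{stat} for $(\E_\infty,u_\infty)$ with $X=\varphi\nu$, where $\nu$ is the unit normal to the diameter and $\varphi$ is supported in the disc. The perimeter term vanishes. The tensor $|\D u_\infty|^2I-2\D u_\infty\otimes\D u_\infty$ is divergence free in each half-disc, so an integration by parts gives
\begin{equation*}
0=\Big(b(\dd_\tau u_\infty)^2-\frac{f^2}b\Big)-\Big(a(\dd_\tau u_\infty)^2-\frac{f^2}a\Big)=(b-a)\Big((\dd_\tau u_\infty)^2+\frac{f^2}{ab}\Big)
\end{equation*}
on the diameter. Thus $\D u_\infty$ vanishes there from both sides, and $u_\infty$ is constant in the disc. In a planar domain, a solution of a uniformly elliptic equation $\dive(\sigma\D v)=0$ with bounded measurable coefficient which is constant on an open set is constant everywhere \cite{A}. Hence $u_\infty$ is constant, which is again impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Inf}]
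By Theorem \ref{Up}, it suffices to prove \eqref{infil} in every good ball. In case (a) we apply Lemma \ref{Key}(i) to each chamber with index outside $J$.

In cases (b) and (c) we argue by contradiction. After rescaling, there are $\Lambda_h$-minimizers $(\E_h,u_h)$ for which $B_1$ is good and
\begin{equation*}
|B_1\setminus\E_h(J)|\to0,\qquad|B_{1/2}\setminus\E_h(J)|>0.
\end{equation*}
By Lemma \ref{Cpt} we may assume that they converge to a pair $(\E,u)$ for which $B_1$ is good and $|B_1\setminus\E(J)|=0$. Let $y\in\overline B_{1/2}$. By Proposition \ref{NoConc}, the limit satisfies $\Dir(y,\rho)+\rho<\e_2$ for some $\rho=\rho(y)<1/2$. Since $\Lambda_h\le1$, for large $h$ the pair $(\E_h,u_h)$ satisfies the assumption of Proposition \ref{Decay} in $B_\rho(y)$ with $\psi=\psi_J$. Hence $|B_{\rho/4}(y)\setminus\E_h(J)|=0$. Finitely many of the balls $B_{\rho/4}(y)$ cover $\overline B_{1/2}$, and we reach a contradiction.
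\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Let $r_0$ be given by Theorem \ref{Up}. By Proposition \ref{Dim}, in good balls the measures of $\dd\E(i)$ and $\Gamma$ equal the corresponding perimeters. The upper bounds therefore follow from \eqref{good}.

\textbf{Step 1.} \emph{Lower bounds.} Let $B_\rho(y)$ be any good ball with $y\in\Gamma$. Every singleton satisfies (b), so \eqref{infil} gives
\begin{equation}\label{ext}
|B_\rho(y)\setminus\E(k)|>\e\rho^n,\qquad\forall k\in\{1,\dots,N\}.
\end{equation}
Some chamber occupies at least a fraction $1/N$ of the ball. The relative isoperimetric inequality, applied to this chamber, yields $\Hn(\Gamma\cap B_\rho(y))\ge c\rho^{n-1}$.

If $i$ satisfies (A), (B) or (C), then $J=\{1,\dots,N\}\setminus\{i\}$ satisfies (a), (b) or (c), respectively. For $y\in\dd\E(i)$ we deduce
\begin{equation}\label{int}
|B_\rho(y)\cap\E(i)|>\e\rho^n.
\end{equation}
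The lower bound in \eqref{Ahl} follows from \eqref{ext}, \eqref{int} and the relative isoperimetric inequality.

\textbf{Step 2.} \emph{The two balls.} Let $x\in\Gamma\cap U$, $r\le r_0$ and $t\in(0,1/4)$. By the bounds for $\Gamma$, a maximal $tr$-separated subset of $\Gamma\cap B_{3r/4}(x)$ has at most $Ct^{1-n}$ points. So the points of $B_{r/2}(x)$ within distance $tr$ of $\Gamma$ form a set of measure at most $Ctr^n$.

For the statement on $\dd\E(i)$ let $k=i$. For the statement on $\Gamma$ let $\E(k)$ be the largest chamber in $B_{r/2}(x)$. By Step 1, both $\E(k)$ and its complement have measure at least $cr^n$ in $B_{r/2}(x)$. If $t$ is a small enough constant, each of them contains a point of $B_{r/2}(x)$ at distance greater than $tr$ from $\Gamma$. The ball of radius $tr$ centered at such a point lies in a single chamber, as required.

\textbf{Step 3.} \emph{Components.} Let $\alpha_i>\amin$. By \eqref{components}, every component of $\E(i)$ meeting $U$ has measure at least $\e_0r_0^n$, so there are finitely many of them.

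Suppose that $\Omega$ is Lipschitz, and choose $U$ containing the supports of the fields $X_k$ in the proof of Theorem \ref{Pen}. Let $F$ be a component of $\E(i)$ which does not meet $U$ and has small measure. Moving the whole of $F$ to $\E(j)$ and using \eqref{glob}, we get as in \eqref{transfer}
\begin{equation*}
\Hn(\dd^*F\cap\dd^*\E(j)\cap\Omega)+(\alpha_i-\alpha_j)\int_F|\D u|^2\,dx\le\Lambda|F|,\qquad\forall j\ne i.
\end{equation*}
Taking first $j\in I_0$ and then summing over $j$, we find $P(F;\Omega)\le C\Lambda|F|$. The relative isoperimetric inequality in $\Omega$ now bounds $|F|$ from below, so these components are finitely many as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Reg}]
Theorem \ref{Up} and Proposition \ref{Dim} give $\dim_{\mathcal H}\Sigma\le n-p$, so we take $\delta=p-1$. In a small ball around a regular point, $(\E,u)$ minimizes the two-phase problem with a volume constraint and has a $C^{1,\theta}$ interface. Such an interface is $C^\infty$ by \cite[Lemma 5.3]{Lin} and a bootstrap argument, as noted after Theorem 1.2 of \cite{FJ}. If the two coefficients are equal, it has constant mean curvature and is smooth as well.

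If $\amax<L_n\amin$, the set $J=\{1,\dots,N\}$ satisfies (b) and $\psi_J\equiv0$. By Proposition \ref{NoConc}, Proposition \ref{Decay} applies in some ball around each point of $\Omega$. Then $Z=\emptyset$ by \eqref{dec}, and Proposition \ref{Dim} gives $\dim_{\mathcal H}\Sigma\le n-2$.
\end{proof}

\subsection{Conclusion}

Partial regularity, the upper bound in \eqref{Ahl} and the exterior density estimate \eqref{ext} hold for every chamber and for all coefficients. The interior estimate \eqref{int} and the lower bound in \eqref{Ahl} are left undecided in one situation: the chamber has the smallest coefficient, condition (B) fails, and either $n\ge3$ or another chamber has the same coefficient. In that situation there is no less conductive material to use in \eqref{transfer}. By Lemma \ref{Key}(ii), infiltration can then fail only in balls where the normalized Dirichlet energy exceeds a fixed threshold at some point and scale. We do not know whether it actually fails.

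\end{document}
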